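# Finding Feasible Points with Bregman Divergences That Are Not Jointly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bregman divergences for which alternating minimization can be relied on to find a common point of two intersecting convex sets. The customary hypothesis, joint convexity, is not needed. The exact condition is that the *symmetrized* divergence be convex in each argument separately. It admits the Itakura-Saito distortion, the log-determinant divergence and all hyperbolic barriers. When it fails, the algorithm can be trapped between two intersecting line segments. We also characterize the divergences on positive functions that have a convergence rate independent of the sample space. The Itakura-Saito distortion is a borderline case: the divergence between the iterates always tends to zero for discrete variables, but can stay bounded away from zero for continuous ones.

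**Index Terms** — Bregman divergence, alternating minimization, forward projection, convex feasibility, Itakura-Saito distortion, operator monotone functions, latent variables.

## 1 Introduction

Many algorithms for incomplete data alternate between a set $\mathcal P$ of distributions that agree with the observations and a set $\mathcal Q$ of models. They minimize a divergence over its first argument (a backward projection onto $\mathcal P$) and then over its second (a forward projection onto $\mathcal Q$). For convex sets and the Kullback-Leibler divergence, Csiszár and Tusnády [9] proved that this alternating minimization (AM) approaches the least possible value. Their argument extends to jointly convex Bregman divergences [4, 8, 10].

Wang and Schuurmans [16] take up this method for continuous variables, in order to find feasible solutions of their latent minimum Bregman divergence (LMB) principle. Their motivating example beyond the Kullback-Leibler family is the Itakura-Saito distortion. That distortion violates their hypothesis, since it is not even convex in its second argument. However, feasibility is a more modest goal than optimality. This suggests our question: *for which Bregman divergences does AM find a common point of two convex sets that have one?*

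If both projections are backward, the method is Bregman's, and it needs no convexity in the second argument [7]. The difficulty lies in the forward step. The general global analyses known to us assume joint convexity [4, 5, 8, 10], or an inequality such as the five points property that already forces optimality for disjoint sets [9, 12]. Noll [15] treats Legendre generators and nonconvex definable sets, and proves convergence either to a common point or to a pair of points with a gap between them. We decide when the second outcome is impossible for intersecting convex sets.

The answer is a condition that we call Jeffreys convexity (Theorem 1). We then characterize the existence of a rate that is uniform over all sample spaces (Theorem 2), and settle the Itakura-Saito case (Theorems 3 and 4). Table 1 shows the outcome for the power family.

| Guarantee for all convex $\mathcal P,\mathcal Q$ | Exact range |
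|---|---|
| Finite space: minimum value approached even for disjoint sets | $1\le\beta\le2$ |
| $[0,1]$, intersecting sets: divergence tends to zero | $0<\beta\le2$ |
| Finite space, intersecting sets: divergence tends to zero | $0\le\beta\le2$ |

**Table 1.** *Generators with $\phi''(t)=t^{\beta-2}$. The values $\beta=0,1,2$ give Itakura-Saito, Kullback-Leibler and squared distance. The earlier theory covers $1\le\beta\le2$.*

## 2 The Jeffreys convexity condition

Let $\mathcal I$ be an open convex subset of a Euclidean space. Let $\phi\in C^2(\mathcal I)$ have gradient $\phi'$ and positive definite Hessian $\phi''$. Given a $\sigma$-finite measure space $(\mathcal X,\mu)$, write $\mathcal S$ for the measurable functions $\mathcal X\to\mathcal I$, modulo null sets. Finite and countable spaces carry counting measure. Put

$$\Delta(s;t)=\phi(s)-\phi(t)-\langle\phi'(t),s-t\rangle,\qquad B(p;q)=\int\Delta(p(x);q(x))\,\mu(dx).$$

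We will use the familiar identity

$$\Delta(a;s)+\Delta(s;t)-\Delta(a;t)=\langle\phi'(s)-\phi'(t),s-a\rangle. \tag{1}$$

**AM algorithm.** Given convex sets $\mathcal P,\mathcal Q\subset\mathcal S$ and $q^0\in\mathcal Q$, choose

$$p^k\in\arg\min_{p\in\mathcal P}B(p;q^k),\qquad q^{k+1}\in\arg\min_{q\in\mathcal Q}B(p^k;q).\qquad ∎$$

A *run* is any such sequence. Thus the minima are assumed to be attained in $\mathcal S$, but not to be unique. The *gap* is $g_k=B(p^k;q^k)$. A run is *consistent* if there is $u\in\mathcal P\cap\mathcal Q$ with $D=B(u;q^0)<\infty$.

The symmetrized, or Jeffreys-Bregman, divergence [14] is

$$S_a(t)=\Delta(a;t)+\Delta(t;a)=\langle\phi'(t)-\phi'(a),t-a\rangle.$$

**Definition 1.** *The generator $\phi$ is **Jeffreys convex** if $S_a$ is convex on $\mathcal I$ for every $a\in\mathcal I$.*

Joint convexity of $\Delta$ clearly implies this condition. To work with it, consider the first-order Taylor remainder of $S_a$:

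$$\begin{aligned}R_a(s;t)&=S_a(s)-S_a(t)-\langle S_a'(t),s-t\rangle\\&=\langle\phi'(s)-\phi'(t),s-a\rangle-\langle\phi''(t)(s-t),t-a\rangle.\end{aligned} \tag{2}$$

The last expression is affine in $a$, and defines $R_a$ for all $a$. Hence $\phi$ is Jeffreys convex if and only if $R_a\ge0$ for all $a\in\bar{\mathcal I}$. Since $R_t(s;t)=S_t(s)\ge\Delta(s;t)$, a Jeffreys convex generator satisfies

$$R_a(s;t)\ge\epsilon\,\Delta(s;t)\quad\text{whenever } a\in\epsilon t+(1-\epsilon)\bar{\mathcal I},\quad 0<\epsilon<1. \tag{3}$$

Along a ray from $a$ in direction $e$, set $\omega(r)=r^2\langle\phi''(a+re)e,e\rangle$. For $s,t>0$, formula (2) becomes

$$R_a(a+se;a+te)=s\int_t^s\frac{\omega(r)-\omega(t)}{r^2}\,dr. \tag{4}$$

This is nonnegative for all admissible $s,t$ exactly when $\omega$ is nondecreasing. For necessity, divide by $s$ and add the same expression with $s$ and $t$ exchanged. The result is $(\omega(s)-\omega(t))(1/t-1/s)$.

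**Examples**

1. Let $\mathcal I=(0,\infty)$. Then
$$R_a(s;t)=R_0(s;t)+a\,[\phi'(t)+\phi''(t)(s-t)-\phi'(s)]. \tag{5}$$
By (4), $\phi$ is Jeffreys convex if and only if *$\phi''(t)$ is nonincreasing and $t^2\phi''(t)$ is nondecreasing*. For the power family this means $0\le\beta\le2$. Joint convexity means that $1/\phi''$ is concave [3], that is, $1\le\beta\le2$.

2. Let $\mathcal I$ be the whole Euclidean space. A nonnegative affine function of $a$ is constant, so (2) forces $\phi'$ to be affine. Only quadratic generators qualify.

3. Let $\phi=-\log h$, where $h$ is a homogeneous hyperbolic polynomial whose open hyperbolicity cone $\mathcal I$ contains no line. Then $\langle\phi'(t),t\rangle$ is constant. Güler [11] proved that $t\mapsto-\langle\phi'(t),a\rangle$ is convex for each $a\in\mathcal I$, a property called negative curvature in [13]. So $\phi$ is Jeffreys convex. This includes $-\log\det$.

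4. Let $\phi(T)=\operatorname{tr}f(T)$ on positive definite Hermitian matrices, where $f\in C^2(0,\infty)$ and $f''>0$. Then $\phi$ is Jeffreys convex in every matrix size if and only if *$f'$ is operator monotone*.

   Indeed, up to affine terms, $S_A(T)=\operatorname{tr}Tf'(T)-\operatorname{tr}Af'(T)$. By Löwner's theorem [6, Chapter V], an operator monotone $f'$ has the form
$$f'(t)=\alpha+\gamma t+\int_{[0,\infty)}\Big(\frac{\lambda}{1+\lambda^2}-\frac1{t+\lambda}\Big)\nu(d\lambda),\qquad \gamma\ge0,\ \nu\ge0.$$
   So $tf'(t)$ is convex and $f'$ is operator concave, which makes $S_A$ convex. Conversely, scaling $A$ to infinity shows that $f'$ is operator concave. We then follow the standard argument in [6]. For $0\prec T\prec T'$, write $\lambda T'=\lambda T+(1-\lambda)C$, where $C\succeq I$ for $\lambda<1$ near $1$. Then $f'(\lambda T')\succeq\lambda f'(T)+(1-\lambda)f'(1)I$. Letting $\lambda\to1$ gives operator monotonicity.

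## 3 Preliminaries: A triangle property for forward projections

The backward step is handled by the classical three points property [7, 9, 16]. We include a proof that is valid on any measure space.

**Lemma 1. (Three points property)** *Let $p$ minimize $B(\cdot\,;q)$ over a convex set containing $u$, where $B(u;q)<\infty$. Then $B(u;p)+B(p;q)\le B(u;q)$.*

*Proof.* For $0<\tau\le1$, the quotients $[\Delta(p+\tau(u-p);q)-\Delta(p;q)]/\tau$ are integrable and have nonnegative integrals. By convexity and (1), they decrease to $\Delta(u;q)-\Delta(u;p)-\Delta(p;q)$ as $\tau\downarrow0$. Apply monotone convergence. ∎

The forward step is usually handled by the four points property, which is where joint convexity enters. We replace it by a triangle inequality with a remainder.

**Lemma 2. (Triangle property)** *Let $\phi$ be Jeffreys convex, let $p,q,u\in\mathcal S$, and put $q_\tau=q+\tau(u-q)$. Suppose that $B(p;q)$ is finite and that $B(p;q)\le B(p;q_\tau)$ for all small $\tau>0$. Then*

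$$B(u;q)+\int R_u(p;q)\,d\mu\le B(u;p)+B(p;q).$$

*Proof.* At each $x$ we have $(1-\tau)(u-q)=u-q_\tau$, so

$$(1-\tau)\frac{d}{d\tau}\Delta(p;q_\tau)=\langle\phi''(q_\tau)(p-q_\tau),q_\tau-u\rangle.$$

Combining this with (1) and (2) gives

$$\frac{d}{d\tau}\big[(1-\tau)\Delta(p;q_\tau)\big]=\Delta(u;p)-\Delta(u;q_\tau)-R_u(p;q_\tau).$$

Therefore

$$(1-\tau)\Delta(p;q_\tau)+\int_0^\tau\big[\Delta(u;q_\sigma)+R_u(p;q_\sigma)\big]d\sigma=\Delta(p;q)+\tau\Delta(u;p).$$

Every term is nonnegative. Integrating over $\mathcal X$ and using the hypothesis, we obtain

$$\int\frac1\tau\int_0^\tau\big[\Delta(u;q_\sigma)+R_u(p;q_\sigma)\big]d\sigma\,d\mu\le B(p;q)+B(u;p).$$

Let $\tau\downarrow0$ and apply Fatou's lemma. ∎

**Lemma 3. (Descent)** *Let $\phi$ be Jeffreys convex. For a consistent run, put $r_k=\int R_u(p^k;q^{k+1})\,d\mu$. Then*

$$B(u;q^{k+1})+r_k\le B(u;q^k). \tag{6}$$

*Consequently $B(u;p^k)\le B(u;q^k)\le D$ and $\sum_k r_k\le D$. Moreover, for each $k\ge1$ there is $j<k$ with*

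$$r_j\le D/k\qquad\text{and}\qquad g_k\le B(p^j;q^{j+1}). \tag{7}$$

*Proof.* By minimality, $g_{k+1}\le B(p^k;q^{k+1})\le g_k\le D$. Lemmas 2 and 1 then give, inductively,

$$B(u;q^{k+1})+r_k\le B(u;p^k)+B(p^k;q^{k+1})\le B(u;p^k)+g_k\le B(u;q^k).$$

The remaining statements follow by summation. ∎

The forward step may now be a nonconvex problem, but it need not be solved globally. Lemma 3, and every positive result below, only requires $q^{k+1}$ to be a local minimizer along segments in $\mathcal Q$ with $B(p^k;q^{k+1})\le g_k$.

## 4 The AM algorithm for intersecting sets

We can now answer the question of the introduction.

**Theorem 1.** *Suppose that $\mathcal X$ contains two disjoint sets of equal, finite, positive measure. The following are equivalent.*

*(a) The generator $\phi$ is Jeffreys convex.*

*(b) In every consistent run, if a subsequence of $(p^k,q^{k+1})$ converges almost everywhere to $(p,q)\in\mathcal S^2$, then $p=q$.*

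*(c) No consistent run between two line segments is constant with a positive gap.*

*The implication from (a) to (b) holds on every $\mathcal X$.*

*Proof.* Assume (a). Since $\sum r_k<\infty$, we have $R_u(p^k;q^{k+1})\to0$ almost everywhere. By continuity, $R_u(p;q)=0$ almost everywhere. As $\mathcal I$ is open, (3) applies at each $x$ with some $\epsilon(x)>0$. Thus $p=q$, which proves (b). Clearly (b) implies (c).

Suppose that (a) fails. A continuous nonconvex function is not midpoint convex. So there are $a,s_1,s_2\in\mathcal I$ such that, with $t=(s_1+s_2)/2$,

$$S_a(s_1)+S_a(s_2)<2S_a(t).$$

Let $E_1,E_2$ be the two given sets, and let $u\equiv a$. Let $p=s_i$ on $E_i$ and $q=t$ on $E_1\cup E_2$, with $p=q=a$ elsewhere. Take the segments $\mathcal P=[p,u]$ and $\mathcal Q=[q,u]$.

Each $v\in\mathcal Q$ is constant on $E_1\cup E_2$, so (1) gives $B(p;v)=B(p;q)+B(q;v)$. This is the minimizing property of the mean [2]. Hence $q$ is the unique forward projection of $p$.

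The derivative of the strictly convex function $B(\cdot\,;q)$ at $p$, in the direction $u-p$, is $\mu(E_1)$ times

$$\sum_i\langle\phi'(s_i)-\phi'(t),a-s_i\rangle=-\sum_iR_a(s_i;t)=2S_a(t)-S_a(s_1)-S_a(s_2)>0.$$

Hence $p$ is the unique backward projection of $q$. Since $p\ne q$, statement (c) fails. ∎

The last inequality is strict, so every $q^0\in\mathcal Q$ near $q$ falls into the same trap. On a finite space, the positive half of the theorem yields a rate and convergence of the iterates.

**Corollary 1.** *Let $\mathcal X$ be finite and $\phi$ Jeffreys convex. Every consistent run has $g_k=O(1/k)$. If also $\mathcal P,\mathcal Q$ are closed in $\mathcal S$ and the iterates stay in a compact subset of $\mathcal S$, then $p^k$ and $q^k$ converge to the same point of $\mathcal P\cap\mathcal Q$.*

*Proof.* Choose $\rho>0$ so that the closed ball of radius $\rho$ about each $a=u(x)$ lies in $\mathcal I$. For a unit vector $e$, the function $\omega$ in (4) is nondecreasing. So for $t\ge\rho$,

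$$\Delta(a;a+te)=\int_0^t\frac{\omega(r)}r\,dr\ge\omega(\rho)\log\frac t\rho.$$

Here $\omega(\rho)$ has a positive lower bound independent of $e$ and $x$. Since $B(u;q^k)\le D$, there is $L$ with $|q^k(x)-u(x)|\le L$ for all $k,x$. Thus (3) applies with $\epsilon=\rho/(\rho+L)$, and (7) gives $g_k\le D/(\epsilon k)$.

Under the further hypotheses, Theorem 1 shows that $(q^k)$ has a cluster point $v\in\mathcal P\cap\mathcal Q$. By Lemma 3 with $u=v$, the sequence $B(v;q^k)$ decreases to zero and dominates $B(v;p^k)$. So $v$ is the only cluster point of either sequence. ∎

For $-\log$ and $-\log\det$, the sublevel sets of $\Delta$ in each argument are compact. On a finite space, projections onto closed sets therefore exist, and the compactness hypothesis follows from Lemma 3.

For example, let $\mathcal P$ consist of the positive distributions $p(y,z)$ whose observed marginal is the empirical one. All of these satisfy the LMB constraints of [16]. If a closed convex model $\mathcal Q$ meets $\mathcal P$, then Itakura-Saito AM converges to a feasible model from every starting point. Convexity of $\mathcal Q$ is a real restriction here, since the additive families of [16] need not be convex.

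We next show that these extensions depend on the sets intersecting.

**Proposition 1.** *Let $\phi\in C^3$, and suppose that $\Delta$ is not jointly convex. On a two-point space there are segments $\mathcal P,\mathcal Q$ and a constant run whose gap exceeds $\min_{\mathcal P\times\mathcal Q}B$.*

*Proof.* We use the Hessian calculation of [3]. The Hessian of $\Delta$ at $(s,t)$ has diagonal blocks $\phi''(s)$ and $\phi''(t)-\phi'''(t)[s-t]$, and off-diagonal block $-\phi''(t)$. Put $K=(\phi'')^{-1}$. By a Schur complement, the Hessian is positive semidefinite exactly when

$$K(s)\preceq K(t)+K'(t)[s-t].$$

So joint convexity is concavity of $K$, which is a local property.

Cover $\mathcal I$ by balls $U$ so small that the second diagonal block is positive definite on $U\times U$. In one of these balls there must be points $s,t$ at which $\Delta$ has a direction $(d,e)$ of negative curvature. For small $\delta$, take

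$$\mathcal P=\{(s+\tau d,s-\tau d):|\tau|\le\delta\},\qquad\mathcal Q=\{(t+\tau e,t-\tau e):|\tau|\le\delta\}.$$

By separate convexity on $U\times U$, the two midpoints are projections of each other. Yet for small $\tau\ne0$,

$$\Delta(s+\tau d;t+\tau e)+\Delta(s-\tau d;t-\tau e)<2\Delta(s;t).\qquad ∎$$

## 5 Uniform rates for continuous variables

The argument for Corollary 1 uses the fact that a bound on $B$ controls every coordinate. This is lost for continuous variables. We therefore ask when $g_k$ has a bound that tends to zero and depends only on $k$ and $D$. Rescaling $\mu$ shows that such a bound can be taken linear in $D$.

In this section $\mathcal I=(0,\infty)$, and we write

$$\omega(t)=t^2\phi''(t),\qquad\kappa(\lambda)=\inf_{t>0}\frac{\omega(\lambda t)}{\omega(t)},\qquad\ell(r)=r-1-\log r.$$

The Itakura-Saito distortion has $\omega\equiv1$ and $\Delta(s;t)=\ell(s/t)$.

**Theorem 2.** *The following are equivalent.*

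*(a) There are $\epsilon_k\to0$ such that $g_k\le\epsilon_kD$ for every consistent run on every measure space.*

*(b) The function $\phi''$ is nonincreasing, and $\kappa(\lambda)>1$ for every $\lambda>1$.*

*For $\phi''(t)=t^{\beta-2}$ with $0<\beta\le2$, one can take $\epsilon_k=1/(\beta k)$.*

*Proof.* Either condition implies Jeffreys convexity, by Theorem 1 and Example 1. In particular $\omega$ is nondecreasing, and $R_a\ge R_0$ by (5). For the power family $R_0=\beta\Delta$, so the last assertion follows from (7).

If $\kappa(\lambda)>1$, put $c=1-1/\kappa(\lambda)$. Splitting the integral at the points $t\lambda^{-j}$ gives, for $s<t$,

$$\Delta(s;t)\le\int_0^t\frac{\omega(r)}r\,dr\le\frac{\log\lambda}{c}\,\omega(t). \tag{8}$$

*(b) implies (a).* Fix $1<\lambda\le\sqrt2$. We claim that for all $a,s,t>0$,

$$\Delta(s;t)\le3c^{-2}R_a(s;t)+16(\lambda^2-1)^2\Delta(a;t). \tag{9}$$

There are four cases.

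- If $a\ge t/2$, then $\Delta(s;t)\le2R_a(s;t)$ by (3).

- If $a<t/2$ and $\lambda^{-2}\le s/t\le\lambda^2$, then $\Delta(a;t)\ge\omega(t)/8$. Also $\Delta(s;t)\le\frac12(s-t)^2\phi''(t/2)\le2(\lambda^2-1)^2\omega(t)$.

- If $s>\lambda^2t$, then (4) gives $R_0(s;t)\ge cs\int_{\lambda t}^s\phi''$. Monotonicity of $\omega$ gives $\int_t^{\lambda t}\phi''\le\lambda\int_{\lambda t}^{\lambda^2t}\phi''$. So $\Delta(s;t)\le s\int_t^s\phi''\le3R_0(s;t)/c$.

- If $s<\lambda^{-2}t$, restrict the integral in (4) to $[s,\lambda s]$. This gives $R_0(s;t)\ge c(1-1/\lambda)\omega(t)$. By (8), $\Delta(s;t)\le\lambda c^{-2}R_0(s;t)$.

This proves (9). Integrating it and applying Lemma 3, we find

$$g_k\le\Big(\frac3{c^2k}+16(\lambda^2-1)^2\Big)D.$$

The infimum of this coefficient over $\lambda$ tends to zero as $k\to\infty$.

*(a) implies (b).* Suppose that $\kappa(\Lambda)=1$ for some $\Lambda>1$. Consider rescaled generators $\phi_n(r)=\phi(t_nr)/\omega(t_n)$. They satisfy (a) with the same $\epsilon_k$, and they have $\omega_n(r)=\omega(t_nr)/\omega(t_n)$. We choose $t_n$ and $s\in(0,1)$ as follows.

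- *Case 1: $\kappa(\lambda)>1$ for some $\lambda>1$.* Choose $t_n$ so that $\omega_n\to1$ uniformly on $[\Lambda^{-1/2},\Lambda^{1/2}]$. Fix $s$ so that $s$ and $2-s$ are interior to this interval.

- *Case 2: $\kappa(\lambda)=1$ for all $\lambda>1$.* Choose $t_n$ so that $|\omega_n-1|\le1/n$ on $[n^{-2},2]$. Put $s=1/n$.

Work on two points with generator $\phi_n$. Let $a=n^{-2}$, $u=(a,a)$ and $(s_1,s_2)=(s,2-s)$. Let $\mathcal P$ consist of the points $p_\tau=(1-\tau)u+\tau(s_1,s_2)$ for $0\le\tau\le1$, and let $\mathcal Q$ be the constant functions. The forward projection of $p_\tau$ is its mean $q_\tau\equiv a+\tau(1-a)$. Starting from $\tau_0=1$, the run therefore has the form $q^k=q_{\tau_k}$, $p^k=p_{\tau_{k+1}}$.

We show by induction on $k$ that $\tau_k\to1$ as $n\to\infty$. Fix $\sigma<1$ close to $1$. If $\tau_k\to1$, the derivative of the convex function $\tau\mapsto B(p_\tau;q^k)$ at $\sigma$ is

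$$\sum_{i=1}^2(s_i-a)\int_{q^k(i)}^{p_\sigma(i)}\frac{\omega_n(r)}{r^2}\,dr=\sum_{i=1}^2\Big(\frac{s_i-a}{q^k(i)}-\frac{s_i-a}{p_\sigma(i)}\Big)+o(1).$$

Since $a/s_i\to0$, this tends to $2-2/\sigma<0$. Thus $\tau_{k+1}>\sigma$ for large $n$, which completes the induction.

For each fixed $k$, the first coordinate now gives $g_k\ge(1+o(1))\ell(s)$. In Case 1, $D$ is bounded independently of $n$, by (8). In Case 2, $D\le2\int_a^1dr/r=4\log n$, while $\ell(s)\sim\log n$. In either case $\epsilon_k$ has a positive lower bound independent of $k$, contradicting (a). ∎

## 6 The Itakura-Saito distortion

The Itakura-Saito distortion meets the condition of Theorem 1 but not that of Theorem 2. We first give two settings in which it still has an explicit rate.

**Theorem 3.** *Consider a consistent run.*

*(a) Let $\mathcal X$ be finite or countable, and let $\phi=-\log\det$ on positive definite matrices of any size, including size one. Then $g_k\le De^{1+D}/k$.*

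*(b) Let $\mathcal X$ be arbitrary and $\phi=-\log$. If $\int(p+q)/u\,d\mu\le W$ for all $p\in\mathcal P$ and $q\in\mathcal Q$, then $g_k\le\sqrt{WD/k}$.*

*Proof.* (a) We have $\Delta(A;T)=\sum_i\ell(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $T^{-1}A$. Since $\ell(\lambda)\ge-1-\log\lambda$, the bound $B(u;q^k)\le D$ implies $u(x)\succeq e^{-1-D}q^k(x)$ for every $x$. Apply (3) and (7).

(b) Formula (2) gives $R_a(s;t)=a(s-t)^2/(st^2)$. For $r\ge1$ we have $\ell(r)\le r-1$. For $r\le1$ we have $\ell(r)\le-\log r\le(1-r)/\sqrt r$. Hence

$$\Delta(s;t)^2\le R_a(s;t)\,\frac{\max(s,t)}a.$$

By Cauchy-Schwarz, $B(p^j;q^{j+1})^2\le Wr_j$. Apply (7). ∎

Part (b) covers sets of probability densities that share a density bounded away from zero.

Part (a) applies to centered Gaussian models with latent coordinates. There $\Delta$ is twice the Kullback-Leibler divergence, $\mathcal P$ prescribes the observed block of the covariance matrix, and AM is the EM algorithm [1, 9]. Thus EM converges globally on any closed convex covariance model that can reproduce the observed block, at a rate with no explicit dependence on dimension.

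Without some further hypothesis, the gap need not close for continuous variables.

**Theorem 4.** *Let $\phi=-\log$ and let $\mu$ be Lebesgue measure on $[0,1]$. There are convex sets $\mathcal P,\mathcal Q$, compact under pointwise convergence, with $\mathcal P\cap\mathcal Q=\{1\}$, and a consistent run with $g_k\to1$. Every projection in the run is unique, and every iterate is a bounded step function.*

*Proof.* The iterates will carry a logarithmic cost of about $1$ on ever shorter intervals. Auxiliary spikes prevent the forward step from discarding this cost.

For $j\ge1$, choose pairwise disjoint intervals $A_j,C_j$, each of length $8^{-j}$. Put $h_j=4^j$ and $M_j=\exp(8^j(1+1/j))$. For $j\ge3$, define

$$v_j=\begin{cases}M_j&\text{on }A_j,\\2&\text{on }A_{j-1}\cup A_{j-2},\\h_j&\text{on }C_j,\\h_{j+1}^2&\text{on }C_{j+1},\\1&\text{elsewhere.}\end{cases}$$

Let $\mathcal Q$ consist of the functions

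$$q_s=1+\sum_{j\ge3}s_j(v_j-1),\qquad s_j\ge0,\quad\sum_js_j\le1.$$

At each point only finitely many terms are nonzero. Let $\pi q$ equal $1$ on $\bigcup_jA_j$ and $q$ elsewhere, and put $\mathcal P=\pi\mathcal Q$. Both sets are continuous affine images of the compact set of coefficient sequences. They meet only at $1$.

The unique backward projection of $v_k$ is $w_k=\pi v_k$. It differs from $1$ only on $C_k\cup C_{k+1}$. We claim that, for all large $k$, the unique forward projection of $w_k$ is $v_{k+1}$.

Write $h=h_{k+1}$, $\eta=h^{-6}$ and $F(s)=B(w_k;q_s)$. Where $w_k=1$, the integrand is $L(q_s)$, with $L(z)=\ell(1/z)$. For $z\ge1$,

$$\log z-1\le L(z)\le\log z,\qquad L'(z)=\frac{1-1/z}{z}.$$

Summing over the intervals involved gives

$$F^*:=B(w_k;v_{k+1})\le1+\frac1{k+1}+O(2^{-k}).$$

Suppose that $F(s)\le F^*$. We show in four steps that $q_s=v_{k+1}$.

*Step 1: $s_{k-1},s_k<\eta$.* Otherwise $q_s\ge\eta M_j$ on $A_j$ for some $j\in\{k-1,k\}$. That interval alone contributes at least $1+1/k-O(k8^{-k})$, which exceeds $F^*$.

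*Step 2: $s_{k+1}>1/h$.* Otherwise $q_s\le3$ on $C_{k+1}$, by Step 1. That interval contributes at least $8^{-k-1}\ell(h^2/3)$, which tends to infinity with $k$.

*Step 3: removing the other positive coefficients strictly decreases $F$.* For $j\notin\{k-1,k,k+1\}$, the function $v_j-1$ is supported where $w_k=1$. Since $L$ is strictly increasing, we may remove all these terms at once.

Now let $j\in\{k-1,k\}$. On $A_j$ we have $q_s=y+s_j(M_j-1)$, where $y=1+s_{j+1}+s_{j+2}\in[1+1/h,2]$. For $z\ge y$ we have $L'(z)\ge1/(2hz)$. By concavity of the logarithm and Step 1, removing $s_j$ saves at least

$$\frac{8^{-j}}{2h}\log\Big(1+\frac{s_j(M_j-1)}2\Big)\ge\frac{s_j}{\eta}\,\frac{8^{-j}}{2h}\log\Big(1+\frac{\eta(M_j-1)}2\Big)\ge\frac{s_jh^5}4$$

on $A_j$. The integrand can increase only on $C_k\cup C_{k+1}$. There $q_s$ falls by at most $s_jh^2$, and $\partial_z\ell(w_k/z)\ge-h^2$ for $z\ge1$. So the increase is at most $s_jh^4$, which is less than the saving when $s_j>0$.

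*Step 4: if only $\sigma=s_{k+1}$ is nonzero, then $F$ is strictly decreasing in $\sigma\in[1/h,1]$.* On $C_{k+1}$, the value $z=1+\sigma(h-1)$ satisfies $z\le h$ and $z\le2\sigma h$. The contribution of this interval to $dF/d\sigma$ is

$$-8^{-k-1}\frac{(h^2-z)(h-1)}{z^2}\le-8^{-k-1}\frac{h}{8\sigma}.$$

The rest of the support of $v_{k+1}-1$ has length $O(8^{-k})$. There $w_k=1$, and the derivative of the integrand is at most $(v_{k+1}-1)/q_s\le1/\sigma$. Hence $dF/d\sigma<0$ for large $k$.

Steps 3 and 4 show that $F(s)>F^*$ unless $q_s=v_{k+1}$, which proves the claim. For a large $J$, the run from $q^0=v_J$ is therefore $q^k=v_{J+k}$, $p^k=w_{J+k}$. It is consistent with $u=1$, and

$$B(w_j;v_j)=8^{-j}L(M_j)+O(8^{-j})\longrightarrow1.\qquad ∎$$

These iterates converge pointwise to the common point, in agreement with Theorem 1. What fails is the convergence of the divergence to its minimum value.

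## 7 Summary

Alternating minimization between intersecting convex sets is governed by the separate convexity of the symmetrized Bregman divergence. This condition is necessary and sufficient for all limit pairs to coincide. On finite spaces it gives an $O(1/k)$ gap and, under compactness, convergence to a common point. Joint convexity remains necessary for optimality between arbitrary convex sets.

For positive functions, a rate valid on all sample spaces exists exactly when, in addition, $t^2\phi''(t)$ grows uniformly across scales. For the Itakura-Saito distortion the gap can persist on $[0,1]$, which completes the classification of the power family. For general generators, we have not determined when the gap closes in every consistent run on a continuous space without a uniform rate.

## References

1. S. Amari, "Information geometry of the EM and em algorithms for neural networks," *Neural Networks*, Vol. 8, pp. 1379-1408, 1995
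2. A. Banerjee, S. Merugu, I. Dhillon and J. Ghosh, "Clustering with Bregman divergences," *Journal of Machine Learning Research*, Vol. 6, pp. 1705-1749, 2005
3. H. Bauschke and J. Borwein, "Joint and separate convexity of the Bregman distance," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, pp. 23-36, 2001
4. H. Bauschke, P. Combettes and D. Noll, "Joint minimization with alternating Bregman proximity operators," *Pacific Journal of Optimization*, Vol. 2, pp. 401-424, 2006
5. H. Bauschke and D. Noll, "The method of forward projections," *Journal of Nonlinear and Convex Analysis*, Vol. 3, pp. 191-205, 2002
6. R. Bhatia, *Matrix Analysis*, Springer, 1997
7. L. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, Vol. 7, pp. 200-217, 1967
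8. C. Byrne and Y. Censor, "Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback-Leibler distance minimization," *Annals of Operations Research*, Vol. 105, pp. 77-98, 2001
9. I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Supplement 1, pp. 205-237, 1984
10. P. Eggermont and V. LaRiccia, "On EM-like algorithms for minimum distance estimation," Technical Report, University of Delaware, 1998
11. O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Mathematics of Operations Research*, Vol. 22, pp. 350-377, 1997
12. F. Léger and P.-C. Aubin-Frankowski, "Gradient descent with a general cost," arXiv:2305.04917, 2023
13. Yu. Nesterov and L. Tunçel, "Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems," arXiv:1412.1857, 2014
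14. F. Nielsen and R. Nock, "On the centroids of symmetrized Bregman divergences," arXiv:0711.3242, 2007
15. D. Noll, "Alternating Bregman projections and convergence of the EM algorithm," preprint, Université de Toulouse
16. S. Wang and D. Schuurmans, "Learning continuous latent variable models with Bregman divergences," *Algorithmic Learning Theory*, 2003
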